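# Oversampling Lower Bounds for Robust Reconstruction of High-Degree Spherical Harmonic Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\beta$ be the dimension of the space of spherical harmonics of degree at most $q$ on $\mathbb S^{d-1}$. Zandieh, Han and Avron showed that robust recovery of the degree-$q$ expansion of a function needs $\beta$ evaluations, and that this many suffice up to a logarithmic factor. On the circle, exactly $\beta$ evaluations give a constant relative error. We prove that this fails on every other sphere at large degree.

For $d\ge3$, any relative squared error $\epsilon>0$, and $q$ sufficiently large in terms of $d$ and $\epsilon$, every randomized adaptive algorithm needs $(1+c_\epsilon)\beta$ evaluations. The constant $c_\epsilon>0$ does not depend on $d$.

We then consider algorithms whose kernel matrix has norm at most $\exp(d^{1/4})$. For these we raise the bound to $\beta+(1-o(1))\beta/\epsilon$, where $\epsilon$ is fixed, $q\to\infty$ first, and then $d\to\infty$. In this regime, no choice of points in the class improves on the error of regression with a Gaussian random design.

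## 1 Introduction

A function in a known linear space is determined by as many well-chosen values as the space has dimensions. When the function is only close to the space, one also wants the reconstruction error to be comparable to its distance from the space. We study how many additional values this requirement costs for spherical harmonics.

Write $\mathcal H^{(q)}$ for the space of spherical harmonics of degree at most $q$ on $\mathbb S^{d-1}$, and $\beta=\beta_{q,d}$ for its dimension. Let $f^{(q)}$ be the orthogonal projection of $f$ onto $\mathcal H^{(q)}$. The following is Problem 2 of Zandieh, Han and Avron [ZHA22].

**Problem 1.** Given $\epsilon>0$ and query access to $f\in L^2(\mathbb S^{d-1})$, find $\tilde f\in\mathcal H^{(q)}$ such that
$$\|\tilde f-f^{(q)}\|^2\le\epsilon\,\|f-f^{(q)}\|^2 .$$

They solve it with $O(\epsilon^{-2}\beta\log\beta)$ uniform samples and prove that $\beta$ queries are necessary. Their lower bound uses noiseless inputs, so it does not depend on $\epsilon$.

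The bound $\beta$ is sometimes exact. On the circle, interpolate at $\beta=2q+1$ equally spaced points with a random shift. The expected value of $\|\tilde f-f^{(q)}\|^2$ is $\|f-f^{(q)}\|^2$, so this solves Problem 1 with $\epsilon=10$ and probability at least $9/10$. For $q=1$, a randomly rotated regular simplex does the same in every dimension. We ask whether anything comparable exists when $d\ge3$ and $q$ is large.

### 1.1 Our Main Results

Our first result places no restriction on the algorithm, and it holds however large $\epsilon$ is.

**Theorem 1 (Informal Version of Theorem 7).** Let $d\ge3$ and $\epsilon>0$, and let $q$ be sufficiently large in terms of $d$ and $\epsilon$. Every randomized adaptive algorithm for Problem 1 needs $(1+c_\epsilon)\beta$ queries, where $c_\epsilon>0$ depends only on $\epsilon$.

For every fixed $c>0$, a constant $\epsilon$ is attainable with $(1+c)\beta$ queries [CD24]. Theorem 1 shows that $c$ cannot be replaced by a quantity that tends to zero with the degree.

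The constant $c_\epsilon$ that we obtain is very small. In high dimension we prove a much stronger bound under a condition on the query points. Call $w_1,\dots,w_s$ *$K$-bounded* if
$$\frac1s\sum_{a=1}^s p(w_a)^2\le K\|p\|^2\qquad\text{for all }p\in\mathcal H^{(q)},\tag{1}$$
where the norm is taken in the uniform probability measure. Equivalently, the kernel matrix formed by Algorithm 1 of [ZHA22] has operator norm at most $K$.

**Theorem 2 (Informal Version of Theorem 10).** Fix $\epsilon>0$. Let $d$ be large, and let $q$ be sufficiently large in terms of $d$. Every randomized adaptive algorithm for Problem 1 whose queries are $\exp(d^{1/4})$-bounded needs $\beta+(1-o(1))\beta/\epsilon$ queries.

In other words, $\epsilon\ge(1-o(1))\beta/(s-\beta)$. This is the familiar error of least squares with $s$ independent Gaussian covariate vectors and independent noise. An orthogonal design would have error $\beta/s$, so the theorem rules out designs in this class that behave like orthogonal ones.

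Any equal-weight spectral approximation, such as the one in [ZHA22, Lemma 18], is $2$-bounded. The class also contains algorithms that match Theorem 2 up to an absolute constant. Indeed, there are $O(\beta)$ points for which the left side of (1) lies between two absolute constant multiples of $\|p\|^2$ [LT22]. Least squares on a random rotation of these points is unbiased by Schur's lemma, and its mean squared error is $O(\|f-f^{(q)}\|^2)$. Averaging $O(1+1/\epsilon)$ independent copies solves Problem 1.

We do not know whether the boundedness condition can be removed from Theorem 2. In neither theorem do we estimate how large $q$ must be.

**Techniques.** We first reduce to trigonometric polynomials with frequencies in a ball. A function that vanishes at the query points still vanishes there after multiplication by a plane wave. So every linear relation among the sampled waves can be translated in frequency.

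For Theorem 1, an accurate estimator supplies relations involving waves just outside the ball. We translate these relations inward and average them along the boundary. Curvature makes the part left outside the ball small, and this produces a weak noise that imitates a signal.

For Theorem 2, a dimension count supplies good relations for the waves in a ball of much larger volume. In high dimension, most frequencies in such a relation are nearly orthogonal to the wave it represents. We can therefore move that wave into the original ball while barely changing the lengths of the other frequencies.

### 1.2 Related Work

Chen and Price [CP19] solve active regression in any $\beta$-dimensional space with $O(\beta/\epsilon)$ queries for $\epsilon\le1$, and give a lower bound of the same order. Chkifa and Dolbeault [CD24] obtain $\epsilon=O(c^{-2})$ from $(1+c)\beta$ queries for $c\le 1$. See [KU26] for a survey. A lower bound of order $\beta/\epsilon$ adds nothing to the bound $\beta$ when $\epsilon$ is large.

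Mourtada [Mou22] proves the lower bound $\beta/(s-\beta+1)$ for regression with *independent* samples from any distribution. Volume sampling attains this value when the noise is independent with constant variance [DWH22]. The leave-one-out dimension count behind Mourtada's bound is also the starting point of Section 5. Our points are arbitrary, and a translation in frequency takes the place of independence. That random-like configurations can be asymptotically optimal in high dimension is known in energy minimization [CdCI18].

For deterministic stable sampling, Marzo [Mar07] proved the spherical analogue of Landau's density condition [Lan67], and Fekete points approach the critical density [MO10]. Ehler and Gröchenig [EG26] give quantitative constraints on stable sampling measures.

Stability exactly at the critical density is related to the existence of Riesz bases of exponentials. Kozma, Nitzan and Olevskii [KNO23] use translations of the spectrum to construct a set with no such basis, and our use of translations is in the same spirit. We also recall a recent preprint of Ortega-Cerdà excluding such bases for balls; we mention it from memory and do not use it. Those questions concern operator norms. A randomized algorithm for Problem 1 provides only an average-case bound on an estimator, and that is all the proof of Theorem 1 uses.

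On $\mathbb S^2$ there are transforms that use exactly $\beta$ samples [KKM14, Kha26]. By Theorem 1, no such scheme solves Problem 1 with $\epsilon$ independent of $q$, even after randomization.

## 2 Mathematical Preliminaries

Put $n=d-1$. Norms of functions on the sphere refer to the uniform probability measure. For a trigonometric polynomial, $\|g\|$ is the Euclidean norm of its coefficients. The letter $C$ denotes absolute constants. We use Weyl's asymptotic formula, for fixed $d$ and $q\to\infty$:
$$\beta=(1+o(1))\,|\mathbb S^{n}|\,v_n\,(q/2\pi)^n,\tag{2}$$
where $v_n$ is the volume of the unit ball of $\mathbb R^n$.

An algorithm *solves* Problem 1 if, for every $f$, it succeeds with probability at least $1/10$. It solves the problem *with $K$-bounded queries* if, for every $f$, with probability at least $1/10$ it succeeds and its queries satisfy (1).

We need two facts about a centered Gaussian vector $Y$. First, $\operatorname{Var}\|Y\|^2\le2(\mathbb E\|Y\|^2)^2$. Second, $\Pr[\|Y-y\|\le t]\le\Pr[\|Y\|\le t]$ for all $y$ and $t$, by Anderson's inequality.

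### 2.1 Trigonometric Designs

For a mesh size $\Delta>0$, let
$$\Gamma=\Delta\mathbb Z^n,\qquad B=\{\xi\in\Gamma:|\xi|\le1\},\qquad N=|B|.$$
Write $[x]$ for a point of $\Gamma$ nearest to $x$. We always let $\Delta\to0$ with the other parameters fixed. In this limit, lattice point counts in balls and shells are asymptotically proportional to their volumes.

**Definition 3 (Design).** A design $X$ of size $s$ is a list of pairs $(x_a,c_a)\in\mathbb R^n\times\mathbb R$. Its sampled waves are
$$e_\xi=\big(c_a\,e^{\mathrm i\langle\xi,x_a\rangle}\big)_{a=1}^s\in\mathbb C^s,\qquad \xi\in\Gamma .$$
For a finite set $S\subset\Gamma$, let $E_S$ be the matrix with columns $e_\xi$, $\xi\in S$.

For each $\zeta\in\Gamma$ there is a diagonal unitary matrix $U_\zeta$ such that
$$e_{\xi+\zeta}=U_\zeta e_\xi\qquad\text{for all }\xi\in\Gamma.\tag{3}$$

**Definition 4 (Error of a Design).** A noise model consists of a number $\gamma\ge0$ and, for each $\Delta$, an even, finitely supported function $W:\Gamma\setminus B\to[0,\infty)$. Its *power* is $\gamma+\sum_\xi W(\xi)$. For a matrix $L:\mathbb C^s\to\mathbb C^B$, set
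$$\mathcal R(L)=\sum_{\xi\notin B}W(\xi)\|Le_\xi\|^2+\gamma\|L\|_F^2,\qquad \operatorname{err}(X)=\min_{LE_B=I}\mathcal R(L).$$
If $E_B$ has no left inverse, in particular if $s<N$, then $\operatorname{err}(X)=\infty$.

## 3 Reduction to Trigonometric Designs

We place independent trigonometric problems on small patches that nearly fill the sphere. The next lemma, proved in Appendix A, supplies the patches.

**Lemma 5 (Localization).** Fix $d$ and $\tau\in(0,1/2)$. There are finitely many smooth real functions $\chi_i$ on the sphere with disjoint supports, linear maps $\pi_i:\mathbb R^d\to\mathbb R^n$, and numbers $b_i>0$ and $\mu_i\in(0,\tau]$, all independent of $q$, with
$$1-d\tau\le\sum_i\mu_i\le1$$
and with the following properties. Put $q'=(1-\tau)q$, and let $\Gamma_i,B_i,N_i$ correspond to the mesh size $2\pi/(b_iq')$. For $g$ with frequencies in $\Gamma_i$, define
$$\mathcal J_ig(w)=\chi_i(w)\,g(q'\pi_iw).$$

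- (a) $\|\mathcal J_ig\|^2=\mu_i\|g\|^2$.
- (b) $N_i=(1+o(1))(1-\tau)^n\mu_i\beta$ as $q\to\infty$.
- (c) For large $q$ and every $p$ with frequencies in $B_i$, some polynomial $\tilde p$ of degree at most $q$ satisfies $\sup_{\mathbb S^{d-1}}|\mathcal J_ip-\tilde p|\le q^{-d}\|p\|$.

An algorithm may divide its queries unevenly among the patches. For this reason we state the reduction for an affine lower bound on the error.

**Lemma 6 (Reduction).** Fix $d,\epsilon,\rho$, a noise model of power at most $V$ for all small $\Delta$, and a decreasing affine function $\psi$ with $\psi(0)>0$. Suppose that, for all small $\Delta$, every design $X$, of any size $s$, satisfies
$$\operatorname{err}(X)\ge\psi(s/N).\tag{4}$$
If Problem 1 can be solved with at most $\rho\beta$ queries for infinitely many $q$, then $\epsilon V\ge\psi(\rho)$.

If the algorithms use $K$-bounded queries for a fixed $K\ge1$, it suffices to assume (4) for designs with $\|E_B\|^2\le2\rho KN$.

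*Proof.* Fix a small $\tau$ and apply Lemma 5. Below, $o(1)$ denotes a quantity that tends to zero, in probability if it is random, as $q\to\infty$.

**Hard Input Distribution.** Put $T=4\psi(0)/\tau^2$. For each $i$, draw independent real, centered, stationary Gaussian trigonometric polynomials $p_i$ and $r_i$. The coefficients of $p_i$ have variance $T$ on $B_i$ and vanish elsewhere. The coefficients of $r_i$ have variance $W(\xi)$ outside $B_i$ and vanish on $B_i$. Let
$$F=\sum_i\mathcal J_i(p_i+r_i).$$
Partition the sphere into finitely many cells of small diameter, and mark one point in each. On each cell, let $f$ equal the value of $F$ at the marked point plus an independent $\mathcal N(0,\gamma)$ variable.

For a function $v$ on the sphere, let $\mathcal Q_iv$ be the trigonometric polynomial with frequencies in $B_i$ such that $\mu_i\langle\mathcal Q_iv,p\rangle=\langle v,\mathcal J_ip\rangle$ for all $p$ with frequencies in $B_i$. By (a) and the disjointness of the supports,
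$$\mathcal Q_iF=p_i,\qquad \sum_i\mu_i\|\mathcal Q_iv\|^2\le\|v\|^2.\tag{5}$$

For fixed $q$, let the cells shrink. The rounding error in $F$ tends to zero. The cell noise has squared norm tending to $\gamma$, and its projection onto any fixed finite-dimensional space tends to zero. So we can choose the cells, depending on $q$, such that
$$\|\mathcal Q_if-p_i\|=o(1),\qquad \Big\|f-\sum_i\mathcal J_ip_i\Big\|^2=\gamma+\sum_i\mu_i\|r_i\|^2+o(1).\tag{6}$$
We also require that $\mathcal J_ip$ vary by at most $q^{-d}\|p\|$ on each cell whenever $p$ has frequencies in $B_i$.

**A successful output estimates the $p_i$.** Since $\mathbb E\|p_i\|^2=O(q^n)$, property (c) and (6) give
$$\|f-f^{(q)}\|^2\le\gamma+\sum_i\mu_i\|r_i\|^2+o(1).$$
The main term on the right has mean at most $V$ and variance at most $2V^2\tau$. Because $f-f^{(q)}$ is orthogonal to $\mathcal H^{(q)}$, property (c) also gives $\|\mathcal Q_i(f-f^{(q)})\|=o(1)$. Now apply (5) to $v=\tilde f-f^{(q)}$ and use Chebyshev's inequality. Outside an event of probability $2V^2\sqrt\tau+o(1)$, success implies
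$$\sum_i\mu_i\|\mathcal Q_i\tilde f-p_i\|^2\le\epsilon\,(V+2\tau^{1/4}).\tag{7}$$

**The queries leave the $p_i$ uncertain.** Consider the distinct marked points $w$ of the queried cells. Let $X_i$ consist of the pairs $(q'\pi_iw,\chi_i(w))$ with $\chi_i(w)\neq0$, and let $s_i$ be its size. Then $\sum_is_i\le\rho\beta$.

If the queries are $K$-bounded, apply (1) to the polynomials $\tilde p$ of (c). Together with (a), (b) and our choice of cells, this gives
$$\|E_{B_i}\|^2\le(1+o(1))K\rho\beta\mu_i\le2\rho KN_i$$
for small $\tau$ and large $q$. So (4) applies to $X_i$ in either version of the lemma.

Condition on the algorithm's coins and on all answers. Each query is a linear functional of the Gaussian input, chosen from the earlier answers. Hence the conditional law is the prior conditioned on the observed linear equations. Under this law the $p_i$ are independent and Gaussian, with the same covariances as if the designs $X_i$ had been fixed in advance.

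Let $R_i$ be the conditional total variance of $p_i$. The conditional mean is a linear function $L$ of the observations, so
$$R_i=T\|LE_{B_i}-I\|_F^2+\mathcal R(L).$$
If $R_i\le\psi(0)$, then $\|LE_{B_i}-I\|\le\tau/2$. The left inverse $(LE_{B_i})^{-1}L$ then shows that $R_i\ge(1-\tau)\operatorname{err}(X_i)$. In all cases,
$$R_i\ge R_i':=(1-\tau)\max\{\psi(s_i/N_i),0\}.$$

Let $Y_i$ be $p_i$ minus its conditional mean. The sum $\sum_i\mu_i\|Y_i\|^2$ is at least $\sum_i\mu_i(R_i'/R_i)\|Y_i\|^2$, where terms with $R_i'=0$ are omitted. The latter sum has mean $\sum_i\mu_iR_i'$ and variance at most $2\psi(0)^2\tau$. By the inequalities of Anderson and Chebyshev, with conditional probability at least $1-2\psi(0)^2\sqrt\tau$,
$$\sum_i\mu_i\|\mathcal Q_i\tilde f-p_i\|^2\ge(1-\tau)\sum_i\mu_i\,\psi(s_i/N_i)-\tau^{1/4}.\tag{8}$$

For small $\tau$ and large $q$, the exceptional probabilities sum to less than $1/10$. So (7) and (8) hold together for some outcome. By (b),
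$$\sum_i\mu_is_i/N_i\le(1+o(1))(1-\tau)^{-n}\rho .$$
Since $\psi$ is affine and decreasing, letting $q\to\infty$ and then $\tau\to0$ gives $\epsilon V\ge\psi(\rho)$. ∎

## 4 Lower Bound for All Algorithms

**Theorem 7 (Oversampling Is Necessary).** There is an absolute constant $C$ with the following property. For every $d\ge3$ and $\epsilon>0$ there is $q_0$ such that, for $q\ge q_0$, any randomized adaptive algorithm that solves Problem 1 with at most $s$ queries has
$$s\ge\Big(1+\exp\big(-e^{C(1+\epsilon^2)}\big)\Big)\beta .$$

The hard noise lies just outside the unit ball, at many scales. Define the *level* of $x\in\mathbb R^n$ by
$$\lambda(x)=\tfrac n2\,(|x|^2-1).$$
Relative to the volume of the unit ball, the set $\{\lambda\in dv\}$ has volume $(1+2v/n)^{n/2-1}dv$. For $n\ge2$, this density lies in $[1,e^v]$ when $v\ge0$, and in $[3/4,1]$ when $-1/4\le v\le0$.

Let $h_j=10^{-4^j}$, so that $h_{j+1}=h_j^4$. For an integer $m\ge1$, take $\gamma=0$ and
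$$W=\frac1{2m}\sum_{j=1}^{2m}W_j,\qquad W_j(\xi)=\frac{e^{-\lambda(\xi)/h_j}}{h_jN}\,\mathbf 1\{1<|\xi|\le2\}.\tag{9}$$
For small $\Delta$ the power is at most $2$.

**Lemma 8 (Nearly Critical Designs Have Large Error).** There is an absolute constant $C_0$ such that the following holds for $n\ge2$, $A\ge1$ and $m>C_0A^2$. For small $\Delta$, every design of size $s\le(1+h_{2m}/4)N$ has $\operatorname{err}(X)>A$ in the noise model (9).

Curvature enters through an elementary estimate, proved in Appendix B.

**Claim 9.** Let $\varphi:[0,1]\to\mathbb R$ satisfy $\varphi'''=-a^2\varphi'$ with $|a|\le1/2$. If $|\varphi|\le\varepsilon$ on a set of measure $\mu>0$, then $|\varphi'|+|\varphi''|\le106\,\varepsilon/\mu^2$ everywhere.

*Proof of Lemma 8.* Suppose that $LE_B=I$ and $\mathcal R(L)\le A$. Put $\epsilon_j=\sum_\xi W_j(\xi)\|Le_\xi\|^2$, so that $\sum_j\epsilon_j\le2mA$. Then some $k\in(m,2m]$ has $\epsilon_k\le2A$. Also, at least $m/2$ indices $j\le m$ have $\epsilon_j\le4A$. Call these indices *good*.

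**Relations at the boundary.** Let $S=\{\xi\in\Gamma:0<\lambda(\xi)\le h_k\}$. Then $|S|\ge(1-o(1))h_kN$, and the average of $\|Le_\xi\|^2$ over $S$ is at most $6A$.

The matrix $I-E_BL$ has rank $s-N\le|S|/3$. Let $P$ be the orthogonal projection of $\mathbb C^S$ onto the kernel of $(I-E_BL)E_S$, and let $P_\xi$ be its column indexed by $\xi$. Define $F_\xi:\Gamma\to\mathbb C$ to equal $P_\xi$ on $S$, to equal $-LE_SP_\xi$ on $B$, and to vanish elsewhere. Then
$$\sum_\eta F_\xi(\eta)\,e_\eta=0 .$$
The numbers $F_\xi(\xi)=P_{\xi\xi}$ lie in $[0,1]$ and have average at least $2/3$. The average of $\|F_\xi\|^2$ is at most $1+6A$.

For $x\in\mathbb R^n$, put $\phi_x(\zeta)=F_{[x]}([x]+\zeta)$ if $[x]\in S$, and $\phi_x=0$ otherwise. By (3),
$$\sum_\zeta\phi_x(\zeta)\,e_{\xi+\zeta}=0\qquad\text{for every }\xi\in\Gamma.\tag{10}$$
On the support of $\phi_x$ we have $\lambda(x+\zeta)\le2h_k$. From now on, let $x$ be uniform in $\{0<\lambda\le h_k\}$. For small $\Delta$,
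$$\mathbb E\,\phi_x(0)\ge\tfrac12,\qquad\mathbb E\|\phi_x\|^2\le8A.\tag{11}$$

**Averaging along an arc.** Fix a good index $j$, and put $h=h_j$ and $a=h/\sqrt n$. Note that $h_k\le h^4$. Write $\hat x=x/|x|$. Let $\theta$ be a uniform unit vector orthogonal to $x$; this requires $n\ge2$. Set
$$x_t=x\cos t+|x|\,\theta\sin t,\qquad\theta_t=\theta\cos t-\hat x\sin t .$$
For each $t$, the pair $(x_t,\theta_t)$ has the same law as $(x,\theta)$. Let $y$ lie on the ray through $x$, with an independent length chosen so that $y$ is uniform in $\{-2h\le\lambda\le-h\}$. Define
$$\phi=\frac1a\int_0^a\phi_{x_t}\,dt .$$

Apply row $[y]$ of $L$ to (10), with $\xi=[y]\in B$. Since $LE_B=I$,
$$\phi(0)=-\sum_{\zeta:\,[y]+\zeta\notin B}\phi(\zeta)\,(Le_{[y]+\zeta})_{[y]} .$$
Every frequency that contributes to this sum has length at most $2$. For a function $g$ on $\Gamma$, define
$$\mathcal L(g)=\sum_{\zeta:\,[y]+\zeta\notin B}e^{\lambda([y]+\zeta)/h}\,|g(\zeta)|^2 .$$
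Each value of $[y]$ has probability at most $2/(hN)$. Thus (11) and the Cauchy–Schwarz inequality give $1/4\le2\epsilon_j\,\mathbb E\mathcal L(\phi)$, and so
$$\mathbb E\,\mathcal L(\phi)\ge\frac1{32A}.\tag{12}$$

We now bound the same quantity from above. For $0\le t\le a$,
$$y-x_t=-\alpha\,\hat x_t-\alpha'\theta_t,\qquad 0\le\alpha\le4h/n,\quad0\le\alpha'\le h/\sqrt n,\tag{13}$$
where $\alpha=|x|-|y|\cos t$ and $\alpha'=|y|\sin t$. Let $\zeta$ be in the support of $\phi_{x_t}$, and put $\eta=x_t+\zeta$. Then $|\eta|\le1.01$, and (13) gives
$$\lambda([y]+\zeta)\le\lambda(\eta)+h\sqrt n\,|\langle\eta,\theta_t\rangle|+6h .$$
Given $x_t$, the vector $\theta_t$ is uniform on the unit sphere of an $(n-1)$-dimensional space. Hence $\mathbb E[e^{\langle v,\theta_t\rangle}\mid x_t]\le e^{|v|^2/(2(n-1))}$ for every $v$, and therefore
$$\mathbb E\big[e^{\lambda([y]+\zeta)/h}\,\big|\,x_t\big]\le C\,e^{\lambda(x_t+\zeta)/h}.\tag{14}$$

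Split $\phi_x=\phi_x^{\rm in}+\phi_x^{\rm bd}$, where $\phi_x^{\rm in}$ is the restriction to $\lambda(x+\zeta)<-h^4$. On the support of $\phi_x^{\rm bd}$ we then have $|\lambda(x+\zeta)|\le2h^4$. Split $\phi$ accordingly.

**The interior part.** By Jensen's inequality and (14),
$$\mathbb E\mathcal L(\phi^{\rm in})\le C\,M_j,\qquad M_j=\mathbb E\sum_\zeta|\phi_x(\zeta)|^2\,e^{\lambda(x+\zeta)/h_j}\,\mathbf 1\{\lambda(x+\zeta)<-h_{j+1}\}.$$
For every $v>0$ we have $\sum_je^{-v/h_j}\mathbf 1\{v>h_{j+1}\}\le2$. So (11) gives
$$\sum_jM_j\le16A.\tag{15}$$

**The boundary part.** Fix $x,\theta,y$ and a vector $\zeta$ with $[y]+\zeta\notin B$. Let $\mathcal T$ be the set of $t\in[0,a]$ with $|\lambda(x_t+\zeta)|\le2h^4$. We claim that $|\mathcal T|\le42ha$.

Suppose that $t\in\mathcal T$. We have the identity
$$\lambda(y+\zeta)-\lambda(x_t+\zeta)=\lambda(y)-\lambda(x_t)+n\langle y-x_t,\zeta\rangle .$$
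Its left side is at least $-2h^4-o(1)$, while $\lambda(y)-\lambda(x_t)\le-h$. So $n\langle y-x_t,\zeta\rangle\ge h/2$, and (13) yields
$$4|\langle\hat x_t,\zeta\rangle|+\sqrt n\,|\langle\theta_t,\zeta\rangle|\ge\tfrac12 .$$
The function $\varphi(v)=\lambda(x_{av}+\zeta)$ is a constant plus $n\langle x_{av},\zeta\rangle$, so $\varphi'''=-a^2\varphi'$. At $v=t/a$,
$$|\varphi'|+|\varphi''|=|x|\big(h\sqrt n\,|\langle\theta_t,\zeta\rangle|+h^2|\langle\hat x_t,\zeta\rangle|\big)\ge h^2/8 .$$
Claim 9 with $\varepsilon=2h^4$ now gives $|\mathcal T|/a\le42h$.

By Cauchy–Schwarz, every such $\zeta$ satisfies
$$|\phi^{\rm bd}(\zeta)|^2\le42h\cdot\frac1a\int_0^a|\phi^{\rm bd}_{x_t}(\zeta)|^2\,dt .$$
Together with (11) and (14), this gives $\mathbb E\mathcal L(\phi^{\rm bd})\le ChA$.

**Summing over scales.** Since $\mathcal L(\phi)\le2\mathcal L(\phi^{\rm in})+2\mathcal L(\phi^{\rm bd})$, inequality (12) shows that
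$$\frac1{32A}\le C\,(M_j+h_jA)$$
for every good $j$. Sum over the at least $m/2$ good indices and use (15). We obtain $m\le C_0A^2$ for an absolute constant $C_0$, a contradiction. ∎

*Proof of Theorem 7.* Take $A=1+4\epsilon$, $m=\lfloor C_0A^2\rfloor+1$ and $\delta=h_{2m}/4$. Let $\psi(x)=A(1+\delta-x)/\delta$. Then (4) holds: the error is infinite for $s<N$, it exceeds $A$ for $N\le s\le(1+\delta)N$, and $\psi(s/N)$ is negative for larger $s$.

Since $\psi(1+\delta/2)=A/2>2\epsilon$, Lemma 6 shows that $(1+\delta/2)\beta$ queries suffice for only finitely many $q$. Finally, $\delta=\frac14\,10^{-16^m}$ and $m=O(1+\epsilon^2)$. ∎

## 5 Lower Bound in High Dimension

**Theorem 10 (Lower Bound for Bounded Queries).** For every $\epsilon>0$ and $\delta\in(0,1)$ there is $d_0$ with the following property. For every $d\ge d_0$ there is $q_0$ such that, for $q\ge q_0$, any randomized adaptive algorithm that solves Problem 1 with at most $s$ queries that are $\exp(d^{1/4})$-bounded has
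$$s\ge\beta+(1-\delta)\,\frac\beta\epsilon .$$

For real $v$, let $B_v=\{\xi\in\Gamma:|\xi|\le e^{v/n}\}$. Then $B_0=B$ and $|B_v|=(1+o(1))e^vN$ as $\Delta\to0$. Fix $\gamma\in(0,1/2)$ and put $u=n^{3/10}$. We use the noise model with this $\gamma$ and
$$W(\xi)=\frac1{|B_u|}\,\mathbf 1\{\xi\in B_{u+\gamma}\setminus B\}.\tag{16}$$
For small $\Delta$ its power is at most $e^\gamma+\gamma$.

**Lemma 11 (Error of a Bounded Design).** Let $n$ be sufficiently large in terms of $\gamma$, and put $K=\exp(2n^{1/4})$. For small $\Delta$, every design with $N\le s\le N/\gamma$ and $\|E_B\|^2\le KN$ satisfies
$$\operatorname{err}(X)\ge\frac1{s/N-1+3\gamma}$$
in the noise model (16).

*Proof.* Let $LE_B=I$, and put $R=\mathcal R(L)$. We may assume that $R\le1/\gamma$. Write $L_{\xi'}$ for row $\xi'$ of $L$, and set
$$\sigma_{\xi'}^2=\sum_{\eta\notin B} W(\eta)|L_{\xi'}e_\eta|^2+\gamma\|L_{\xi'}\|^2,\qquad\text{so that}\quad\sum_{\xi'\in B}\sigma_{\xi'}^2=R .$$

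**Relations for the larger ball.** Let $D=B_{-\gamma}$, so that $|D|\ge(1-\gamma)N$. Put $t=2/(\gamma^2N)$ and define
$$\Sigma=\frac{E_{B_u}E_{B_u}^*}{|B_u|}+\gamma I,\qquad M=(\Sigma+tE_DE_D^*)^{-1}.$$
For $\eta\in B_u$, let $\omega(\eta)=|B_u|^{-1}+t\,\mathbf 1\{\eta\in D\}$. Then $\omega\le2t$ and $M^{-1}=\sum_\eta\omega(\eta)e_\eta e_\eta^*+\gamma I$. Hence, with $b_\xi=Me_\xi$,
$$e_\xi=\sum_{\eta\in B_u}\omega(\eta)\,(e_\eta^*b_\xi)\,e_\eta+\gamma b_\xi .\tag{17}$$

Since $b_\xi^*\Sigma b_\xi\le e_\xi^*Me_\xi$, the average of $b_\xi^*\Sigma b_\xi$ over $\xi\in B_u$ is at most
$$\operatorname{tr}(M\Sigma)=s-|D|+\operatorname{tr}\big(I+tE_D^*\Sigma^{-1}E_D\big)^{-1}.$$
The rows of $L$ indexed by $D$ form a left inverse of $E_D$. So the Gauss–Markov inequality gives
$$\operatorname{tr}(E_D^*\Sigma^{-1}E_D)^{-1}\le\operatorname{tr}(L\Sigma L^*)\le R+1\le2/\gamma .$$
Therefore
$$\frac1{|B_u|}\sum_{\xi\in B_u}b_\xi^*\Sigma b_\xi\le s-N+2\gamma N.\tag{18}$$

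**Aligned frequencies contribute little.** Put $\kappa=4\sqrt{u/n}$. For $\xi,\eta\in B_u$, write $\xi\sim\eta$ if $\xi=\eta$ or $|\langle\xi,\eta\rangle|\ge\kappa$. For large $n$, every point of $B_u$ has squared length at most $1+3u/n\le2$.

Fix $\eta$. The set $\{\xi:\xi\sim\eta\}$ is covered by $\{\eta\}$ and two caps of the form $\{\xi\in B_u:\langle\xi,\theta\rangle\ge\kappa/2\}$ with $|\theta|=1$. On such a cap,
$$\big|\xi-\tfrac\kappa2\theta\big|^2\le1+3u/n-\kappa^2/4=1-u/n .$$
So for small $\Delta$ each cap lies in a lattice translate of $B$. By (3) and the hypothesis,
$$\|E_{\{\xi:\,\xi\sim\eta\}}\|^2\le3KN.\tag{19}$$

Let $v_\xi$ be the part of the sum in (17) over $\eta\sim\xi$. We apply (19) once for fixed $\xi$ and once for fixed $\eta$:
$$\sum_\xi\|v_\xi\|^2\le3KN\sum_{\xi\sim\eta}\omega(\eta)^2\,|e_\xi^*Me_\eta|^2\le(3KN)^2\,2t\sum_\eta\omega(\eta)\|Me_\eta\|^2 .$$
The last sum is at most $\operatorname{tr}M\le s/\gamma$. Using $|B_u|\ge e^uN/2$ and $s\le N/\gamma$, we get
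$$\frac1{|B_u|}\sum_{\xi\in B_u}\frac{\|v_\xi\|^2}\gamma\le\varepsilon_nN,\qquad\varepsilon_n=72\gamma^{-5}K^2e^{-u}.\tag{20}$$
Note that $\varepsilon_n\to0$ as $n\to\infty$.

**Moving a relation into the unit ball.** Let $x$ be uniform in the unit ball of $\mathbb R^n$, and put
$$\xi'=[x],\qquad\xi=[e^{u/n}x].$$
With probability $1-o(1)$ as $\Delta\to0$, we have $\xi'\in B$ and $\xi\in B_u$. We work on this event. The shift $\zeta=\xi'-\xi$ equals $-\nu\xi+o(1)$, where $\nu=1-e^{-u/n}\le u/n$.

If $\eta\in B_u$ and $\eta\not\sim\xi$, then
$$|\eta+\zeta|^2\le|\eta|^2+2\nu\kappa+2\nu^2+o(1)\le|\eta|^2+\gamma/n .$$
The last inequality holds for large $n$, because $n(2\nu\kappa+2\nu^2)\le10\,n^{-1/20}$. It follows that $\eta+\zeta\in B_{u+\gamma}$, and that $\eta+\zeta\in B$ if $\eta\in D$. Also $\eta+\zeta\ne\xi'$, since $\eta\ne\xi$.

Multiply (17) by $U_\zeta$ and apply the row $L_{\xi'}$. This gives
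$$1=\sum_{\eta\not\sim\xi}\omega(\eta)(e_\eta^*b_\xi)\,L_{\xi'}e_{\eta+\zeta}+\gamma L_{\xi'}U_\zeta b_\xi+L_{\xi'}U_\zeta v_\xi .$$
Every term with $\eta+\zeta\in B$ vanishes, and this includes every term with $\eta\in D$. In the remaining terms, $\omega(\eta)=|B_u|^{-1}=W(\eta+\zeta)$. By Cauchy–Schwarz,
$$1\le\sigma_{\xi'}\Big(\sqrt{b_\xi^*\Sigma b_\xi}+\|v_\xi\|/\sqrt\gamma\Big).$$

Each value of $\xi'$ has probability at most $(1+o(1))/N$, and each value of $\xi$ has probability at most $(1+o(1))/|B_u|$. Take expectations and use Cauchy–Schwarz again, together with (18) and (20):
$$1-o(1)\le\sqrt R\,\Big(\sqrt{s/N-1+2\gamma}+\sqrt{\varepsilon_n}\Big).$$
Since $1\le s/N\le1/\gamma$, the lemma follows for large $n$ and small $\Delta$. ∎

*Proof of Theorem 10.* Put $\rho=1+(1-\delta)/\epsilon$. Let $\psi$ be the tangent line at $x=\rho$ to the convex function $1/(x-1+3\gamma)$, $x\ge1$. Choose $\gamma$ so small that
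$$\psi(1/\gamma)\le0\qquad\text{and}\qquad\psi(\rho)=\frac1{\rho-1+3\gamma}>\epsilon\,(e^\gamma+\gamma).$$
Then choose $d_0$ so that, for $d\ge d_0$, Lemma 11 applies and $2\rho\exp(d^{1/4})\le\exp(2n^{1/4})$.

Inequality (4) holds for all designs required by the bounded version of Lemma 6. It follows from Lemma 11 when $N\le s\le N/\gamma$, and it is trivial otherwise. By Lemma 6, $\rho\beta$ bounded queries suffice for only finitely many $q$. ∎

## Appendix A: Localization on the Sphere

*Proof of Lemma 5.* Choose a smooth real function $\chi_0$, supported in the interior of $Q=(1+\tau)[-\frac12,\frac12]^n$, with
$$\sum_{k\in\mathbb Z^n}\chi_0(x+k)^2=1\qquad\text{for all }x.$$
To obtain one, take a bump function that is positive on $[-\frac12,\frac12]^n$ and divide it by the square root of its periodized square.

For $o\in\mathbb S^{d-1}$, let $\pi$ be the orthogonal projection onto $o^\perp$, written in orthonormal coordinates. For small $b$, consider the patch
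$$\{w\in\mathbb S^{d-1}:\langle w,o\rangle>0,\ \pi w\in bQ\}.$$
In the coordinate $z=\pi w$, the uniform measure has density $|\mathbb S^n|^{-1}(1-|z|^2)^{-1/2}$. Put $\mu=b^n/|\mathbb S^n|$. The patch has measure at least $\mu$, and its measure is $(1+O_d(b^2))(1+\tau)^n\mu$.

These patches have bounded eccentricity and can be arbitrarily small. By the Vitali covering theorem, finitely many disjoint ones, each with $\mu_i\le\tau$, satisfy
$$1\ge\sum_i\mu_i\ge(1-\tau)(1+\tau)^{-n}\ge1-d\tau .$$
On patch $i$, define
$$\chi_i(w)=\chi_0(\pi_iw/b_i)\,(1-|\pi_iw|^2)^{1/4},$$
and extend it by zero.

The function $z\mapsto g(q'z)$ has period $b_i$ in each coordinate. Periodizing $\chi_0^2$ therefore gives (a). For (b), use $N_i=(1+o(1))v_n(b_iq'/2\pi)^n$ and (2).

For (c), let $\xi\in B_i$. On the sphere, the wave $e^{\mathrm iq'\langle\xi,\pi_iw\rangle}$ equals $e^{\mathrm iq't}$, where $t\in[-1,1]$ is linear in $w$. On the Bernstein ellipse with parameter $e^r$, this function has modulus at most $e^{q'\sinh r}$. Choose $r>0$ with $(1-\tau)\sinh r<(1-\tau/2)r$. Truncating the Chebyshev series at degree $\lfloor(1-\tau/2)q\rfloor$ then gives a uniform error that is exponentially small in $q$.

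Since $\chi_i$ is smooth, polynomials of degree at most $\tau q/2$ approximate it uniformly with error $O(q^{-k})$ for every fixed $k$. Multiply the two approximations and sum over $\xi$. The coefficients of $p$ have $\ell_1$ norm at most $\sqrt{N_i}\,\|p\|=O(q^{n/2})\|p\|$, so (c) follows. ∎

## Appendix B: The Sublevel Set Estimate

*Proof of Claim 9.* The set contains three points at mutual distances at least $\mu/3$. By the mean value theorem for divided differences, $|\varphi'|\le6\varepsilon/\mu$ at some point, and $|\varphi''|\le36\varepsilon/\mu^2$ at some point. Let $m_1=\max|\varphi'|$ and $m_2=\max|\varphi''|$. Integrating, and using $|\varphi'''|\le m_1/4$, we get
$$m_1\le6\varepsilon/\mu+m_2,\qquad m_2\le36\varepsilon/\mu^2+m_1/4 .$$
Since $\mu\le1$, it follows that $m_1\le56\varepsilon/\mu^2$ and $m_2\le50\varepsilon/\mu^2$. ∎
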